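\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Err}{\operatorname{Err}}

\title[Efficiency for discretely observed singular particle systems]{Local asymptotic normality and minimax rates for discretely observed particle systems with singular repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
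We study the information about the interaction parameter $\beta$ carried by $n$ equally spaced observations of $N$ particles with singular repulsion, over a fixed horizon and with noise variance $1/N$. For smooth non-degenerate state-dependent coefficients, we prove local asymptotic normality at rate $N$ whenever $n\to\infty$ and $n=o(N)$. We compute the Fisher information and construct an efficient estimator. This holds for every $\beta>0$, whether or not the particles collide. For Dyson Brownian motion, the information is a multiple of the free entropy produced by the flow. In that model we also find the minimax rate for every $n$ with $\log n=o(N)$. It is $N$ if $n=O(N)$ or $\beta>1$. For $n\gg N$ it is $N\sqrt{\log(n/N)}$ if $\beta=1$, and $N(n/N)^{(1-\beta)/4}$ if $\beta<1$. The main tool is a Girsanov-type entropy bound for discrete observations, in which the singularity is smoothed at the diffusive scale of the time left until the next observation.
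\end{abstract}

\maketitle

\section{Introduction}

Eigenvalues of matrix diffusions repel each other with a force inversely proportional to their distance. A general model of this kind is the ordered system
\begin{equation}\label{sde}
dX^i_t=\frac{\sigma(X^i_t)}{\sqrt N}\,dB^i_t+b(X^i_t)\,dt+\beta h_i(X_t)\,dt,
\qquad h_i(x):=\frac1N\sum_{j\ne i}\frac{H(x_i,x_j)}{x_i-x_j},
\end{equation}
for $i=1,\dots,N$, where $H$ is symmetric. The choice $\sigma\equiv1$, $b\equiv0$, $H\equiv\frac12$ gives Dyson Brownian motion \cite{Dys}, whose particles can collide exactly when $\beta<1$ \cite{RS,CL}. We wish to estimate $\beta$ from the configurations at the times $t_k=k\Delta$, $k=0,\dots,n$, where $\Delta=T/n$, the horizon $T$ is fixed, and $N\to\infty$.

This problem was introduced by Amorino, Ma{\l}ecki and Shevchenko \cite{AMS}. They use the fact that the singularity cancels in the equation for the second empirical moment. In the scaling \eqref{sde}, the resulting estimator is asymptotically normal at rate $N$, provided that $n/N\to\infty$ and that all mean-field limits carry the same information. Their work contains no lower bound. It leaves open whether $N$ is the right rate, what the smallest variance is, and how many observations are needed.

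For regular interactions, such questions are studied through local asymptotic normality (LAN). With continuous observations the likelihood is explicit \cite{Kas}, and LAN is proved in \cite{DH}. With discrete observations, contrast estimators are studied in \cite{AHPP}. Heidari and Podolskij \cite{HP} prove LAN for discretely observed independent McKean--Vlasov diffusions by Gobet's Malliavin method \cite{Gob}. They note in their Remark~3.3 that the required density bounds are lacking for the interacting system, even with smooth coefficients. For the recovery of $\beta$ in static log-gases, see \cite{GL}.

We prove LAN for \eqref{sde} when $1\ll n\ll N$, and construct an estimator attaining the efficiency bound. Its variance is never larger than that of \cite{AMS}, although $n$ may diverge arbitrarily slowly. For Dyson Brownian motion we prove that the minimax rates are as follows.
\begin{center}
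\begin{tabular}{lccc}
\toprule
&$\beta<1$&$\beta=1$&$\beta>1$\\
\midrule
$1\le n=O(N)$&$N$&$N$&$N$\\
$n\gg N$, $\log n=o(N)$&$N(n/N)^{(1-\beta)/4}$&$N\sqrt{\log(n/N)}$&$N$\\
\bottomrule
\end{tabular}
\end{center}
Thus the collision threshold $\beta=1$ affects the rate only once $n\gg N$. To our knowledge, these are the first LAN theorem and the first matching rate bounds for a discretely observed singular particle system as $N\to\infty$.

\subsection{Motivation and main idea}

Girsanov's theorem bounds the relative entropy between the parameters $\beta$ and $\beta+\delta$ by $C\delta^2N\,\E\int_0^T|h(X_t)|^2dt$. This involves inverse squared gaps and is useless when particles collide. We show that, for discrete observations, each gap $r$ in this bound may be replaced by $(r^2+\eta_t^2)^{1/2}$, where
\begin{equation}\label{eta}
\eta_t:=\sqrt{s_t/N},\qquad s_t:=t_{k+1}-t\quad\text{for }t\in[t_k,t_{k+1}).
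\end{equation}
The reason is the elementary inequality
\begin{equation}\label{key}
(q-p)\Bigl(\frac Bq-\frac Ap\Bigr)
=(\sqrt A-\sqrt B)^2-\frac{(\sqrt A\,q-\sqrt B\,p)^2}{pq}
\le(\sqrt A-\sqrt B)^2,
\end{equation}
valid for $A,B\ge0$ and $pq>0$. It extends the cancellation used in \cite{AMS} from the squared norm of one system to the squared distance between two systems with different parameters. The short-range part of a change in $\beta$ therefore moves the particles very little, and can be undone cheaply before the next observation.

Two further ingredients are needed. One is a bound on small gaps at fixed times, with no loss in $N$. The other is strong $L^3$ convergence of the empirical density at every scale much larger than $1/N$. Both come from It\^o's formula for a regularized logarithmic energy.

Several of our tools have known origins. The case $A=B$ of \eqref{key} is the monotonicity used in \cite{RS,CL}. Coupling by change of measure is due to \cite{ATW,Wan}; see \cite{AC} for entropy bounds between different dynamics, and \cite{Suz} for Harnack inequalities for Dyson dynamics at one value of $\beta$. Our time-dilation argument is a stochastic analogue of \cite{BC}. The estimators use martingale estimating functions in the sense of \cite{BS}.

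\subsection{Outline}

Section~\ref{s:main} states the results, and Section~\ref{s:ex} gives examples. Section~\ref{s:ent} proves the entropy bound. Section~\ref{s:energy} develops the energy estimates. Section~\ref{s:lan} proves LAN and efficiency, and Section~\ref{s:rates} proves the minimax rates.

\section{Assumptions and main results}\label{s:main}

\subsection{Assumptions}

Let $W_N=\{x\in\R^N:x_1<\dots<x_N\}$. We write $x_{ij}=x_i-x_j$, $\mu^x=N^{-1}\sum_i\delta_{x_i}$ and $\mu^N_t=\mu^{X_t}$. The Euclidean norm is $|\cdot|$, and scalar functions act on vectors coordinatewise. The Poisson kernel is $P_a(u)=a/(\pi(u^2+a^2))$, and $\rho^x_a=P_a*\mu^x$. The parameter lies in a compact interval $\Theta\subset(0,\infty)$. The following conditions hold throughout.

\begin{enumerate}[label=(A\arabic*)]
\item $\sigma\in C_b^2(\R)$ and $\inf\sigma>0$. The drift $b$ is $C^1$ with bounded derivative.
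\item $H\in C_b^2(\R^2)$ is symmetric and $\inf H>0$.
\end{enumerate}
\begin{enumerate}[label=(I\arabic*)]
\item The initial configuration $x^N\in W_N\cap[-K_0,K_0]^N$ is deterministic, and $\mu_0^N\to\mu_0$ weakly.
\item $\|\rho^{x^N}_{1/N}\|_3\le K_0$, and all gaps of $x^N$ are at least $N^{-K_0}$.
\end{enumerate}
The quantiles of any bounded compactly supported density satisfy (I1) and (I2). Unless stated otherwise, constants $c,C>0$ depend only on $T,\Theta,K_0$ and the coefficients.

We use two known results on \eqref{sde}. First, from every point of $\overline W_N$ there is a global continuous $\overline W_N$-valued weak solution whose singular drift terms are locally integrable in time \cite[Theorems 1 and 5]{Mal}. In particular, it lies in $W_N$ at almost every time. This remains true if a bounded continuous drift $g(t,X^i_t)$ is added. Pathwise uniqueness is shown in Lemma~\ref{l:stab}.

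Second, for fixed $\beta$ the processes $\mu^N$ are tight in $C([0,T],\mathcal P(\R))$. Almost surely, every limit has eighth moments bounded in time and satisfies
\begin{equation}\label{mf}
\langle\mu_t,f\rangle=\langle\mu_0,f\rangle+\int_0^t\Bigl(\langle\mu_s,bf'\rangle+\frac\beta2\iint\frac{f'(x)-f'(y)}{x-y}H(x,y)\,\mu_s(dx)\mu_s(dy)\Bigr)ds
\end{equation}
for $f\in C_b^2(\R)$; see \cite[Theorem 8]{Mal} and \cite[Lemma 2]{AMS}.

Let $L_\beta$ and $\cT^\beta_t$ be the generator and semigroup of \eqref{sde}. Let $\Pp^n_\beta$ be the law of $(X_{t_k})_{k\le n}$, and $\Pp^n_{\beta,g}$ its law when the drift $g$ is added. For $\eta>0$, put
\begin{gather*}
\ell_\eta(r)=\tfrac12\log(r^2+\eta^2),\qquad k_\eta(r)=\frac{\eta^2}{r^2+\eta^2},\qquad
U_\eta(x)=\frac1{N^3}\sum_{i<j}\frac1{x_{ij}^2+\eta^2},\\
V_\eta(u;\nu)=\int H(u,y)\,\ell_\eta'(u-y)\,\nu(dy),\qquad h_i^\eta(x)=V_\eta(x_i;\mu^x).
\end{gather*}
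Note that $\ell'_\eta(r)=(1-k_\eta(r))/r$.

\subsection{Results for general coefficients}

Our first result identifies the information. It also shows that the common-information hypothesis of \cite{AMS} is automatic in this setting.

\begin{proposition}[Mean-field limit]\label{p:mf}
For each $\beta$ there is a deterministic solution $\mu_t(du)=\rho_t(u)du$ of \eqref{mf}, with $\rho\in L^3([0,T]\times\R)$, such that $\mu_t^N\to\mu_t$ in $\Pp_{\beta_N}$-probability for every $t$ and every sequence $\beta_N\to\beta$. The field
\[
V_t(u):=\mathrm{p.v.}\!\int\frac{H(u,y)}{u-y}\,\rho_t(y)\,dy
\]
satisfies $0<I(\beta)<\infty$, where
\[
I(\beta):=\|V\|_\mu^2,\qquad \|f\|_\mu^2:=\int_0^T\!\!\int\frac{f(t,u)^2}{\sigma^2(u)}\,\mu_t(du)\,dt.
\]
\end{proposition}

Fix $\chi\in C_c^\infty(\R;[0,1])$ equal to one near zero. With $\xi=\Delta^{1/8}$, define
\begin{equation}\label{Fk}
\varphi_k(u)=\frac{\chi(\xi u)}{\sigma^2(u)}\,V_\xi(u;\mu^N_{t_k}),\qquad
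F_k(x)=\frac1N\sum_i\int_0^{x_i}\varphi_k(u)\,du,
\end{equation}
and
\begin{equation}\label{G}
G(\vartheta)=\sum_{k=0}^{n-1}\bigl[F_k(X_{t_{k+1}})-(\cT^\vartheta_\Delta F_k)(X_{t_k})\bigr].
\end{equation}
The semigroup acts with $\varphi_k$ held fixed. Let $\widehat\beta_{N,n}$ be a measurable minimizer of $|G|$ on $\Theta$.

\begin{thm}[LAN and efficient estimation]\label{t:lan}
Let $\beta$ be interior to $\Theta$, and suppose that $n\to\infty$ and $n/N\to0$. Under $\Pp^n_\beta$, the statistic $Z_N:=NG(\beta)$ converges in law to $\mathcal N(0,I(\beta))$, and for every $z\in\R$,
\begin{equation}\label{lan}
\log\frac{d\Pp^n_{\beta+z/N}}{d\Pp^n_\beta}=zZ_N-\frac{z^2}2I(\beta)+o_{\Pp}(1).
\end{equation}
Moreover,
\begin{equation}\label{eff}
N(\widehat\beta_{N,n}-\beta)=\frac{Z_N}{I(\beta)}+o_{\Pp}(1)\xrightarrow{\ \mathcal L\ }\mathcal N\bigl(0,I(\beta)^{-1}\bigr).
\end{equation}
\end{thm}

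By Le Cam's third lemma, $\widehat\beta_{N,n}$ is regular. It attains the bound in the convolution theorem \cite[Chapter 8]{vdV}.

\subsection{Dyson Brownian motion at every mesh}

Define
\[
\Lambda_\beta(\kappa)=1+\int_{\kappa\wedge1}^1r^{\beta-2}dr,\qquad r_{N,n}(\beta)=N\,\Lambda_\beta\bigl(\sqrt{N\Delta}\bigr)^{1/2}.
\]
For fixed $\beta$, this rate has the order shown in the table of the introduction.

\begin{thm}[Minimax rates]\label{t:rates}
Let $\sigma\equiv1$, $b\equiv0$ and $H\equiv\frac12$. Let $n=n_N\ge1$ satisfy $\log n=o(N)$.
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha\in(0,1)$ there are a constant $C_\alpha$ and estimators $\check\beta$ such that
\[
\limsup_{N\to\infty}\ \sup_{\beta\in\Theta}\Pp^n_\beta\bigl(|\check\beta-\beta|>C_\alpha/r_{N,n}(\beta)\bigr)\le\alpha.
\]
\item For every $\beta$ interior to $\Theta$ there is $c_\beta>0$ such that, with $d=c_\beta/r_{N,n}(\beta)$ and $N$ large, every estimator $\check\beta$ satisfies
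\[
\max_{\vartheta\in\{\beta,\beta+2d\}}\Pp^n_\vartheta\bigl(|\check\beta-\vartheta|\ge d\bigr)\ge\tfrac13.
\]
\end{enumerate}
\end{thm}

Both theorems rest on the following non-asymptotic inequality, which needs only (A1) and (A2).

\begin{thm}[Entropy bound]\label{t:ent}
Let $\beta,\beta'\in\Theta$ and $\delta=\beta'-\beta$. Let $g:[0,T]\times\R\to\R$ be bounded and continuous, with $\delta g(t,\cdot)$ being $1$-Lipschitz. For all $N$ and $n$, with $\eta_t$ as in \eqref{eta},
\[
\KL\bigl(\Pp^n_\beta\,\|\,\Pp^n_{\beta',-\delta g}\bigr)\le C\delta^2N^2\,\E_\beta\int_0^T\Bigl(\frac1N\bigl|h^{\eta_t}(X_t)-g(t,X_t)\bigr|^2+U_{\eta_t}(X_t)\Bigr)dt.
\]
\end{thm}

\begin{rem}
The restriction on $n$ in Theorem~\ref{t:lan} cannot be dropped: by Theorem~\ref{t:rates}(i), \eqref{lan} fails for Dyson Brownian motion with $\beta\le1$ when $n/N\to\infty$ and $\log n=o(N)$. We do not identify the optimal constant when $n$ is bounded or at least of order $N$. We also do not treat the other noise scalings or the degenerate kernels of \cite{AMS}. Our estimators involve conditional expectations under the model, which in practice would have to be simulated.
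\end{rem}

\section{Examples}\label{s:ex}

\subsection{The second-moment estimator}

By symmetry, $\int uV_t\,d\mu_t=\frac12\iint H\,d\mu_td\mu_t$. The asymptotic variance in \cite{AMS} is therefore $J_\infty^{-1}$, where
\[
J_\infty=\int_0^T\frac{\bigl(\int uV_t\,d\mu_t\bigr)^2}{\int u^2\sigma^2\,d\mu_t}\,dt.
\]
Cauchy--Schwarz gives $J_\infty\le I(\beta)$. Equality holds exactly when, for almost every $t$, $V_t(u)$ is proportional to $u\sigma^2(u)$ in $L^2(\mu_t)$.

\subsection{Dyson Brownian motion}

Let $\cH\rho(u)=\mathrm{p.v.}\int\rho(y)(u-y)^{-1}dy$. Here $V=\frac12\cH\rho$, and $\mu_t$ is the free convolution of $\mu_0$ with a semicircle law of variance $\beta t/2$. The identities for free Fisher information in \cite{Voi} give
\[
I(\beta)=\frac{\pi^2}{12}\int_0^T\!\!\int\rho_t^3\,du\,dt=\frac{\Sigma(\mu_T)-\Sigma(\mu_0)}{4\beta},\qquad\Sigma(\nu)=\iint\log|x-y|\,d\nu\,d\nu.
\]
If $\mu_0$ is a centred semicircle law, then $J_\infty=I(\beta)$. Translating $\mu_0$ by $m$ leaves $I(\beta)$ unchanged, whereas $J_\infty=O(m^{-2})$. The gain in efficiency is thus unbounded.

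\subsection{Dyson Ornstein--Uhlenbeck process}

Now add the drift $b(u)=-\theta u$. The centred semicircle law of variance $\beta/(4\theta)$ is stationary, and $V(u)=\theta u/\beta$ on its support. Starting from this law, $I(\beta)=\theta T/(4\beta)$.

\section{The entropy of discrete observations}\label{s:ent}

\subsection{Finite-particle preliminaries}

\begin{lemma}[Splitting of the drift]\label{l:split}
Let $x,y\in W_N$, $v=y-x$ and $\delta=\beta'-\beta$. For every $\eta>0$,
\begin{equation}\label{split}
v\cdot\bigl(\beta'h(y)-\beta h(x)-\delta h^\eta(x)\bigr)\le C|v|^2+C\delta^2N^2\eta^2U_\eta(x).
\end{equation}
This also holds for $\eta=\infty$, with $h^\infty=0$ and last term $C\delta^2N$.
\end{lemma}

\begin{proof}
The left side is $N^{-1}\sum_{i<j}(q-p)(B/q-A/p)$, where
\[
p=x_{ji},\quad q=y_{ji},\quad A=(\beta'-\delta k_\eta(p))H(x_i,x_j),\quad B=\beta'H(y_i,y_j).
\]
Both $A$ and $B$ are bounded below. By \eqref{key}, each summand is at most $C(A-B)^2\le C(v_i^2+v_j^2+\delta^2k_\eta(p))$.
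\end{proof}

Below, local martingales are removed by localization and Fatou's lemma without further comment.

\begin{lemma}[Stability and variance]\label{l:stab}
Let $t\le T$.
\begin{enumerate}[label=(\alph*)]
\item Solutions $X,Y$ with parameters $\beta,\beta+\delta$, initial points $x,y$ and the same noise satisfy $\E|Y_t-X_t|^2\le C|y-x|^2+C\delta^2Nt$. If $\sigma$ is constant, this holds pathwise.
\item $\E_x|X_t-x|^p\le C(t(N+|x|^2))^{p/2}$ for $p=2,4$.
\item If $F\in C^1$ has bounded gradient, then $\operatorname{Var}_xF(X_t)\le CtN^{-1}\E_x|\nabla F(X_t)|^2$.
\end{enumerate}
In particular, \eqref{sde} has a unique strong solution, which is Markov. This remains true with an added bounded continuous drift that is Lipschitz in space.
\end{lemma}

\begin{proof}
Part (a) follows from It\^o's formula, Lemma~\ref{l:split} with $\eta=\infty$, and Gronwall's lemma. An added Lipschitz drift changes only the constants, and the Yamada--Watanabe theorem gives the last assertions. For (b), apply It\^o's formula to $|X_t-x|^p$ and use
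\[
(y-x)\cdot h(y)=\frac1N\sum_{i<j}H(y_i,y_j)\Bigl(1-\frac{x_{ij}}{y_{ij}}\Bigr)\le CN.
\]

Part (c) is a local Poincar\'e inequality in the sense of \cite{BGL}; we give a proof that needs no smoothness of the semigroup. Put $f_s=\cT_{t-s}F$ and $\psi_s=\cT_{t-s}|\nabla F|^2$, extended symmetrically to $\R^N$. By (a) and (b), $\psi$ is bounded and continuous. By (a) and Cauchy--Schwarz, $f_s$ is Lipschitz uniformly in $s$, and $|\nabla f_s|^2\le C\psi_s$ almost everywhere.

Partition $[0,t]$ into intervals $[s,s+a]$. Write $X_{s+a}=\widetilde X_s+e_s$, where $\widetilde X_s=X_s+N^{-1/2}\sigma(X_s)(B_{s+a}-B_s)$. The Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}F(X_t)=\sum_s\E\operatorname{Var}\bigl(f_{s+a}(X_{s+a})\mid\mathcal F_s\bigr)
\le\frac{Ca}N\sum_s\E\psi_{s+a}(\widetilde X_s)+C_F\,\E\sum_s|e_s|^2.
\]
As $a\to0$, the sum $\sum_s|e_s|^2$ tends to zero in probability, because the drift part of $X$ is continuous with finite variation. It is bounded in $L^2$ by (b), so its mean tends to zero. The other term tends to $CN^{-1}\int_0^t\E\psi_s(X_s)ds=CtN^{-1}\E|\nabla F(X_t)|^2$.
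\end{proof}

\subsection{A coupling argument}

\begin{proof}[Proof of Theorem~\ref{t:ent}]
By the chain rule for relative entropy, it suffices to treat one transition from a common point $x\in\overline W_N$. Take the interval to be $[0,\Delta]$, write $s=\Delta-t$, and assume that the right side is finite. Let $X$ solve \eqref{sde}. Let $\nu_t$ be the time-$t$ law of the reference equation, which has parameter $\beta'$ and added drift $-\delta g$.

For a bounded progressive control $w$, apply the strong solution map of the reference equation to $B+\int w\,dt$. By Girsanov's theorem, the result $Y^w$ solves the reference equation with the further drift $N^{-1/2}\sigma(Y^w)w$. It lies in $W_N$ at almost every time, and
\begin{equation}\label{girs}
\KL\bigl(\operatorname{Law}(Y^w_t)\,\|\,\nu_t\bigr)\le\frac12\E\int_0^t|w_r|^2dr.
\end{equation}
For controls bounded by $R$, Lemma~\ref{l:split} gives $\E|Y^w_t-Y^{w'}_t|^2\le C_R\E\int_0^t|w-w'|^2$. Picard iteration therefore allows bounded feedback controls that are Lipschitz in $Y$. Truncating $v:=Y-X$, we obtain up to explosion, for $t<\Delta$, a solution $Y$ with control given by
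\[
N^{-1/2}\sigma(Y)w=-\delta\bigl(h^{\eta_t}(X)-g(t,X)\bigr)-v/s.
\]
The drift of $v$ is
\[
b(Y)-b(X)-\delta\bigl(g(t,Y)-g(t,X)\bigr)+\beta'h(Y)-\beta h(X)-\delta h^{\eta_t}(X)-v/s.
\]
Since $N^2\eta_t^2=Ns$, Lemma~\ref{l:split} yields, up to a local martingale,
\[
d\Bigl(e^{-Ct}\frac{|v|^2}s\Bigr)\le e^{-Ct}\Bigl(-\frac{|v|^2}{s^2}+C\delta^2NU_{\eta_t}(X)\Bigr)dt.
\]
This excludes explosion before $\Delta$ and gives
\[
\sup_{t<\Delta}\frac{\E|v_t|^2}{\Delta-t}+\E\int_0^\Delta\frac{|v_t|^2}{s^2}dt\le C\delta^2N\,\E\int_0^\Delta U_{\eta_t}(X_t)\,dt.
\]
Hence $\E\int_0^\Delta|w|^2$ is bounded by the right side in the theorem, restricted to $[0,\Delta]$. Also $Y_t\to X_\Delta$ in probability as $t\uparrow\Delta$.

Apply \eqref{girs} to the control switched off when $|v|$ reaches $R$. Let $R\to\infty$ and then $t\uparrow\Delta$. Joint lower semicontinuity of relative entropy under weak convergence completes the proof.
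\end{proof}

\section{The regularized logarithmic energy}\label{s:energy}

\subsection{Two-body and three-body terms}

For $x,y,z\in\R$, put $d_1=x-y$, $d_2=y-z$, $d_3=z-x$ and $\Pi=\prod_m(d_m^2+\eta^2)$. Since $\ell_\eta'(r)=\operatorname{Re}(r+i\eta)^{-1}$,
\begin{equation}\label{dd}
\frac{\ell'_\eta(x-z)-\ell'_\eta(y-z)}{x-y}=-\operatorname{Re}\frac1{(x-z+i\eta)(y-z+i\eta)}=\frac{(\eta^2+d_2d_3)(d_1^2+\eta^2)}\Pi.
\end{equation}
Let $\tau_\eta(x,y,z)$ be the sum of \eqref{dd} over cyclic permutations. The relation $d_1+d_2+d_3=0$ and the residue theorem give, respectively,
\begin{equation}\label{tau}
\tau_\eta=\frac{\eta^2\bigl(3\eta^2+\frac12\sum_md_m^2\bigr)}\Pi
=2\pi^2\int P_{\eta/2}(u-x)P_{\eta/2}(u-y)P_{\eta/2}(u-z)\,du.
\end{equation}
For a configuration $x$, define
\[
\cE_\eta(x)=\frac1{N^2}\sum_{i<j}\ell_\eta(x_{ij}),\qquad R_\eta(x)=\frac1{N^3}\sum_{i<j<l}\tau_\eta(x_i,x_j,x_l),\qquad Q_\eta=U_\eta+R_\eta.
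\]
Changing $\eta$ by a bounded factor changes $U_\eta$ and $R_\eta$ by bounded factors.

\begin{lemma}[Static bounds]\label{l:static}
With $\rho=\rho^x_{\eta/2}$,
\begin{gather}
Q_\eta\le\frac{\pi^2}3\|\rho\|_3^3-\frac1{2N^2\eta^2}\le3Q_\eta,\label{st1}\\
2N\eta^2U_\eta\le\iint k_\eta(u-y)\,\mu^x(du)\mu^x(dy)=\pi\eta\|\rho\|_2^2\le\pi\eta\|\rho\|_3^{3/2},\label{st2}\\
N|\nabla\cE_\eta|^2\le2Q_\eta,\qquad|h^\eta|^2\le CN(1+Q_\eta).\label{st3}
\end{gather}
Moreover, $Q_\eta+\|\rho\|_3^3\le C(1+Q_{1/N})$ for $\eta\ge1/N$.
\end{lemma}

\begin{proof}
For \eqref{st1}, expand $\|\rho\|_3^3$ by \eqref{tau}, and use $\tau_\eta(u,u,u+r)=(3\eta^2+r^2)/(r^2+\eta^2)^2$. For \eqref{st2}, use $k_\eta=\pi\eta P_{\eta/2}*P_{\eta/2}$ and $\|\rho\|_1=1$.

In $N|\nabla\cE_\eta|^2=N^{-3}\sum_i(\sum_j\ell'_\eta(x_{ij}))^2$, the squares contribute at most $2U_\eta$. Each triple contributes $2N^{-3}$ times
\[
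\sum_{\rm cyc}\ell'_\eta(x-y)\ell'_\eta(x-z)=\frac{\eta^2\sum_md_m^2}{2\Pi}\le\tau_\eta.
\]
Since $h_i^\eta=H(x_i,x_i)N\partial_i\cE_\eta+O(1)$, this proves \eqref{st3}. The last claim follows from \eqref{st1}, because Poisson convolution contracts $L^3$.
\end{proof}

Write $H_d(u)=H(u,u)$. Let $U^\sigma_\eta$ be $U_\eta$ with the weights $\sigma^2_{ij}=(\sigma^2(x_i)+\sigma^2(x_j))/2$ inserted. Call $\gamma\in(0,1)$ \emph{admissible} if $\gamma\sigma_{ij}^2\le2\beta H(x_i,x_j)$ identically. A small $\gamma$ is admissible for all $\beta\in\Theta$. In the Dyson case the condition is $\gamma\le\beta$.

\begin{lemma}[Drift of the energy]\label{l:gen}
The function $L_\beta\cE_\eta$ has a bounded continuous extension to $\overline W_N$. For all $\eta>0$ and admissible $\gamma$,
\begin{gather}
L_\beta\cE_\eta\ge-\eta\partial_\eta U^\sigma_\eta-(1-\gamma)U_\eta^\sigma+cR_\eta-C,\label{g1}\\
cQ_\eta\le L_\beta\cE_\eta+C\bigl(1+(N\eta)^{-2}\bigr).\label{g2}
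\end{gather}
There is a bounded function $\Omega$ on $W_N$, independent of $\eta$, such that for $1/N\le\eta\le1$ and $\rho=\rho^x_{\eta/2}$,
\begin{equation}\label{g3}
\Bigl|L_\beta\cE_\eta-\frac{\beta\pi^2}3\int H_d\,\rho^3-\Omega\Bigr|\le C\Bigl(\eta^{1/3}+\frac1{N\eta}\Bigr)\bigl(1+\|\rho\|_3^3\bigr).
\end{equation}
In the Dyson case,
\begin{equation}\label{g4}
L_\beta\cE_\eta=-\eta\partial_\eta U_\eta-(1-\beta)U_\eta+\tfrac\beta2R_\eta.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau^H$ be the cyclic sum of $H(x,y)$ times \eqref{dd}. Symmetrization gives
\begin{multline}\label{gen}
L_\beta\cE_\eta=\frac1{N^3}\sum_{i<j}\Bigl(\sigma_{ij}^2\ell''_\eta(x_{ij})+\frac{2\beta H(x_i,x_j)}{x_{ij}^2+\eta^2}\Bigr)+\frac\beta{N^3}\sum_{i<j<l}\tau^H(x_i,x_j,x_l)\\
+\frac1{N^2}\sum_{i<j}\frac{b(x_i)-b(x_j)}{x_{ij}}\bigl(1-k_\eta(x_{ij})\bigr).
\end{multline}
This is bounded and continuous. As $\ell_\eta''(r)=(-\eta\partial_\eta-1)(r^2+\eta^2)^{-1}$, it gives \eqref{g4}.

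For general $H$, write
\[
\tau^H=\sum_{\rm cyc}H(x,y)\frac{\eta^2(\eta^2+d_1^2+d_2d_3)}\Pi+\omega\prod_m(1-k_\eta(d_m)),\qquad
\omega=\frac{\sum_{\rm cyc}H(x,y)(x-y)}{d_1d_2d_3}.
\]
The function $\omega$ is bounded. Indeed, for $x<y<z$ its numerator is $\int_x^y\!\int_y^z\partial_u\partial_w[(u-w)H(u,w)]\,dw\,du$, and by symmetry of $H$ the integrand is $O(|u-w|)$.

The three fractions in the cyclic sum add up to $\tau_\eta$, and each is at most $2\tau_\eta$ in modulus. Let $\tau^d$ be the right side of \eqref{tau} with the weight $H_d(u)$ inserted. Split that integral according to whether both $|u-x|$ and $|u-y|$ are at most $\theta$. For $\theta\in(0,1]$, this gives
\[
|H(x,y)\tau_\eta-\tau^d|\le C\theta\tau_\eta+C\eta\theta^{-2}\bigl(P_\eta(d_2)+P_\eta(d_3)\bigr).
\]
Consequently,
\begin{equation}\label{tauH}
|\tau^H-\tau^d-\omega|\le C\theta\tau_\eta+C\theta^{-2}\sum_mk_\eta(d_m).
\end{equation}

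A small fixed $\theta$ yields $\tau^H\ge c\tau_\eta-C$, and hence \eqref{g1}. Next, $\partial_\eta U^\sigma_\eta\le0$, and Lemma~\ref{l:static} gives $U_\eta\le C(N\eta)^{-1}(Q_\eta+(N\eta)^{-2})^{1/2}$. Young's inequality turns \eqref{g1} into \eqref{g2}.

For \eqref{g3}, take $\theta=\eta^{1/3}$ in \eqref{tauH}, and set
\[
\Omega=\frac\beta{N^3}\sum_{i<j<l}\omega(x_i,x_j,x_l)+\frac1{N^2}\sum_{i<j}\frac{b(x_i)-b(x_j)}{x_{ij}}.
\]
The first sum in \eqref{gen}, and the terms with repeated indices in $\int H_d\rho^3$, are $O(U_\eta+(N\eta)^{-2})$. All errors are then bounded by \eqref{st1} and \eqref{st2}.
\end{proof}

We record the time-integrated consequences. Since $\partial_\eta\cE_\eta=N\eta U_\eta$, (I2) and \eqref{st2} give
\begin{equation}\label{init}
0\le\cE_r(x^N)-\cE_\eta(x^N)\le Cr,\qquad1/N\le\eta\le r\le1.
\end{equation}
The gap condition in (I2) gives $(\cE_{1/N}-\cE_0)(x^N)\le CN^{-1}(\log N)U_{1/N}(x^N)\le C$. Also $0\le\cE_1(x)\le C|x|^2/N$. By It\^o's formula and \eqref{g2},
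\begin{equation}\label{avg}
\E\int_0^TL_\beta\cE_\eta(X_t)\,dt\le C\quad(0<\eta\le1),\qquad\int_0^T\bar Q(t)\,dt\le C,
\end{equation}
where $\bar Q(t):=1+\E Q_{1/N}(X_t)$.

\subsection{Small gaps at fixed times}

Time averages do not suffice for Theorem~\ref{t:ent}, because $\eta_t$ vanishes just before each observation. Define
\[
S_t^2=\min\Bigl\{\frac1t,\ \inf_{1/N\le l\le t}\frac1l\int_{t-l}^t\bar Q(r)\,dr\Bigr\},
\]
where the infimum is omitted if $t<1/N$. Note that $S_t\ge c$.

\begin{proposition}[Fixed-time bound]\label{p:fixed}
For admissible $\gamma$, $0<t\le T$ and $\eta>0$,
\[
\E Q_\eta(X_t)\le C_\gamma\bigl(S_t^2+S_t^{1+\gamma}(N\eta)^{\gamma-1}\bigr).
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{speed}
\E L_\beta\cE_\eta(X_t)\le CS_t\bigl(\E Q_\eta(X_t)\bigr)^{1/2}.
\end{equation}
Fix $l\le t$ and a small $\delta>0$. Start $Y$ from $X_{t-l}$ at time $t-l$, with the same noise and with coefficients $\sqrt{1+\delta}\,\sigma$, $(1+\delta)b$ and $(1+\delta)\beta$. By a time change, $Y_t$ has the law of $X_{t+\delta l}$. Put $v=Y-X$.

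Apply Lemma~\ref{l:split} at scale $1/N$. Bound the remaining term $2\delta v\cdot(b(X)+\beta h^{1/N}(X))$ by Young's inequality and \eqref{st3}. This gives, in integrated form,
\[
\frac d{dr}\E|v_r|^2\le(C+1/l)\,\E|v_r|^2+C\delta^2(1+Nl)\bar Q(r).
\]
For $l\ge1/N$ we get $\E|v_t|^2\le CN(\delta l)^2\,l^{-1}\int_{t-l}^t\bar Q$. Using the scale $\infty$ and $l=t$ instead gives $\E|v_t|^2\le CN(\delta l)^2/t$. Since $\cE_\eta$ has bounded Hessian,
\[
\E L_\beta\cE_\eta(X_t)=\lim_{\delta\downarrow0}\frac{\E[\cE_\eta(Y_t)-\cE_\eta(X_t)]}{\delta l}\le\bigl(\E|\nabla\cE_\eta(X_t)|^2\bigr)^{1/2}\limsup_{\delta\downarrow0}\frac{(\E|v_t|^2)^{1/2}}{\delta l}.
\]
Optimizing over $l$ and using \eqref{st3} proves \eqref{speed}.

Write $S=S_t$ and $\eta_*=1/(NS)$. By \eqref{g2} and \eqref{speed}, $\E Q_\eta(X_t)\le CS^2$ for $\eta\ge\eta_*$. For $\eta<\eta_*$, put $w(\eta)=\E U^\sigma_\eta(X_t)$. Then \eqref{g1}, \eqref{speed} and Young's inequality give
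\begin{equation}\label{ode}
-\eta w'-(1-\gamma)w+c\,\E R_\eta(X_t)\le CS^2+CS\sqrt w.
\end{equation}
The function $f=(\eta/\eta_*)^{1-\gamma}w/S^2$ thus satisfies
\[
-\eta f'\le C(\eta/\eta_*)^{(1-\gamma)/2}(1+f),\qquad f(\eta_*)\le C.
\]
Gronwall's lemma gives $f\le C_\gamma$ on $(0,\eta_*]$. Finally, $w'\le0$, so \eqref{ode} also gives $\E R_\eta(X_t)\le C(S^2+w)$.
\end{proof}

Suppose that $N\Delta\ge2$. On the second half of $[t_k,t_{k+1}]$, the choice $l=\Delta/2$ gives $S_t^2\le2\Delta^{-1}\int_{t_k}^{t_{k+1}}\bar Q$. Moreover, $\int_0^{\theta\Delta}(1+(Ns)^{(\gamma-1)/2})ds\le2\theta\Delta+C/N$. Summing over $k$, we obtain
\begin{equation}\label{layer}
\int_{\{s_t\le\theta\Delta\}}\bigl(1+\E Q_{\eta_t}(X_t)\bigr)dt\le C\Bigl(\theta+\frac1{N\Delta}\Bigr),\qquad0<\theta\le\tfrac12.
\end{equation}

\subsection{Mean-field control of the information}

Put $H_1(u,y)=(H(u,y)-H_d(u))/(u-y)$, a bounded Lipschitz function. Then
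\begin{equation}\label{Vsplit}
V_\eta(u;\nu)=H_d(u)\,\cH(P_\eta*\nu)(u)+\int H_1(u,y)\bigl(1-k_\eta(u-y)\bigr)\nu(dy).
\end{equation}
We use that $\cH$ is bounded on $L^3$, and write $\mathsf W_p$ for the Wasserstein distances.

\begin{proof}[Proof of Proposition~\ref{p:mf}]
Let $\mu$ be a subsequential limit for fixed $\beta$. Lemma~\ref{l:static} and \eqref{avg} give $\E\int_0^T\|P_a*\mu_t\|_3^3dt\le C$ for every $a>0$. So $\mu$ almost surely has a density $\rho\in L^3([0,T]\times\R)$. By \eqref{Vsplit} and H\"older's inequality, $\|V\|_\mu<\infty$, and $V_\eta(\cdot;\mu_t)\to V_t$ in $L^2(\mu_t)$ for almost every $t$. Hence \eqref{mf} is the continuity equation with the square-integrable velocity $b+\beta V$.

We prove uniqueness by a Wasserstein estimate, as is done for constant kernels in \cite{LLX}. Let $\mu,\mu'$ be two such solutions, and let $\pi_t$ be their monotone coupling. By \cite[Theorems 8.3.1 and 8.4.7, Lemma 4.3.4]{AGS}, $\mathsf W_2^2(\mu_t,\mu_t')$ is absolutely continuous, with derivative at most
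\[
2\int(x-y)\bigl(b(x)-b(y)+\beta V_t(x)-\beta V'_t(y)\bigr)d\pi_t.
\]
Under $\pi_t\otimes\pi_t$, we have $(x-x')(y-y')>0$ almost everywhere. Replace $V,V'$ by their regularizations, symmetrize, apply \eqref{key}, and let $\eta\to0$. This gives
\[
\int(x-y)\bigl(V_t(x)-V'_t(y)\bigr)d\pi_t\le\frac12\iint\Bigl(\sqrt{H(x,x')}-\sqrt{H(y,y')}\Bigr)^2d\pi_td\pi_t\le C\,\mathsf W_2^2(\mu_t,\mu_t').
\]
By Gronwall's lemma, $\mu=\mu'$. The limit is therefore deterministic, and Lemma~\ref{l:stab}(a) extends the convergence to $\beta_N\to\beta$. Finally, $I(\beta)>0$ because $\int uV_t\,d\mu_t=\frac12\iint H\,d\mu_td\mu_t>0$.
\end{proof}

\begin{lemma}[Convergence at all mesoscopic scales]\label{l:meso}
Let $\beta_N\to\beta$. Let $\eta(t)$ be a deterministic measurable function with values in $[\xi_N,\xi_N']$, where $N\xi_N\to\infty$ and $\xi'_N\to0$. Then $\E_{\beta_N}\int_0^TU_{\eta(t)}(X_t)dt\to0$, and for $g\in C_c^\infty([0,T]\times\R)$,
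\[
\limsup_{N\to\infty}\E_{\beta_N}\int_0^T\frac1N\bigl|h^{\eta(t)}(X_t)-g(t,X_t)\bigr|^2dt\le C\|V-g\|_\mu^2.
\]
The constant does not depend on $g$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{st2} and \eqref{avg}. Write $\rho^N_a=P_a*\mu^N_t$, and let $\iint$ denote integration over $[0,T]\times\R$.

Integrate \eqref{g3} along the path, once at the scale $\xi_N$ and once at a fixed scale $r\in(0,1]$, and subtract. The term $\Omega$ cancels. Since $\cE_{\xi_N}(X_T)\le\cE_r(X_T)$, \eqref{init} gives
\[
\E\iint H_d\,(\rho^N_{\xi_N/2})^3\le\E\iint H_d\,(\rho^N_{r/2})^3+Cr^{1/3}+o(1).
\]
Letting $N\to\infty$ and then $r\to0$, the upper limit of the left side is at most $\iint H_d\rho^3$. The functions $\E\rho^N_{\xi_N/2}$ are bounded in $L^3$ and converge weakly to $\rho$. For $p,q\ge0$, we have $|p-q|^3\le p^3-q^3-3q^2(p-q)$. It follows that $\E\iint|\rho^N_{\xi_N/2}-\rho|^3\to0$.

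Poisson convolution contracts $L^3$ and is strongly continuous, so the same holds for $\widetilde\rho:=\rho^N_{\eta(t)/2}$. These are probability densities, so also $\E\iint|\widetilde\rho-\rho|=2\E\iint(\rho-\widetilde\rho)_+\to0$.

Set $\widetilde g=(g-\int H_1(\cdot,y)\mu_t(dy))/H_d$. It is bounded and Lipschitz in space, and $V-g=H_d(\cH\rho-\widetilde g)$. By \eqref{Vsplit}, with $\eta=\eta(t)$,
\[
V_\eta(\cdot;\mu^N_t)-g=H_d\cdot P_{\eta/2}*(\cH\widetilde\rho-\widetilde g)+O\bigl(\|P_{\eta/2}*\widetilde g-\widetilde g\|_\infty+\mathsf W_1(\mu^N_t,\mu_t)\wedge1+k_\eta*\mu_t^N\bigr).
\]
By Proposition~\ref{p:mf} and \eqref{st2}, the error tends to zero in mean square against $\mu_t^Ndt$. By Jensen's inequality, the mean square of the main term is at most $C\E\iint(\cH\widetilde\rho-\widetilde g)^2\widetilde\rho$. This converges to $C\iint(\cH\rho-\widetilde g)^2\rho\le C\|V-g\|_\mu^2$.
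\end{proof}

\section{Local asymptotic normality}\label{s:lan}

\subsection{Error decomposition}

The following decomposition will be used for two choices of $F_k$ in \eqref{G}. Suppose that $L_\vartheta F_k=L_0F_k+\vartheta A_k$, where $F_k$ and both terms are $C^1$ with bounded gradients. Let $I_k=[t_k,t_{k+1}]$ and $\E_k=\E_\beta[\,\cdot\mid\mathcal F_{t_k}]$. On $I_k$, let $Y^\vartheta$ be the solution with parameter $\vartheta$, started from $X_{t_k}$ and driven by the same noise. It\^o's formula gives
\begin{equation}\label{dec}
G(\vartheta)=G(\beta)-(\vartheta-\beta)D-\Err(\vartheta),
\end{equation}
where
\[
D=\sum_k\E_k\int_{I_k}A_k(X_t)\,dt,\qquad\Err(\vartheta)=\sum_k\E_k\int_{I_k}\bigl(L_\vartheta F_k(Y^\vartheta_t)-L_\vartheta F_k(X_t)\bigr)dt.
\]
Also $G(\beta)=M+M'$, where
\[
M=\frac1{\sqrt N}\sum_{k,i}\int_{I_k}\partial_iF_k(X_t)\sigma(X^i_t)\,dB^i_t,\qquad
M'=\sum_k\int_{I_k}\bigl(L_\beta F_k(X_t)-\E_kL_\beta F_k(X_t)\bigr)dt.
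\]
The summands of $M'$ are orthogonal. Cauchy--Schwarz and Lemma~\ref{l:stab}(c) give
\begin{equation}\label{Mprime}
\E(M')^2\le\frac{C\Delta^2}N\sum_k\E\int_{I_k}|\nabla L_\beta F_k(X_t)|^2dt.
\end{equation}
By Lemma~\ref{l:stab}(a), $G$ is continuous.

\subsection{Asymptotic normality of the estimator}

\begin{proof}[Proof of Theorem~\ref{t:lan}: the limit of $Z_N$ and \eqref{eff}]
For the choice \eqref{Fk}, we have $\|\varphi_k^{(j)}\|_\infty\le C\xi^{-1-j}$ for $j\le2$, and $|b|\le C/\xi$ on the support of $\varphi_k$. Moreover,
\[
A_k(x)=\frac1N\varphi_k(x)\cdot h(x)=\frac1{N^2}\sum_{i<j}H(x_i,x_j)\frac{\varphi_k(x_i)-\varphi_k(x_j)}{x_{ij}}.
\]
Hence $|\nabla A_k|+|\nabla L_0F_k|\le C\xi^{-3}N^{-1/2}$. Lemma~\ref{l:stab}(a) and \eqref{Mprime} yield
\begin{equation}\label{small}
|\Err(\vartheta)|\le C|\vartheta-\beta|\,\xi^{-3}\Delta^{1/2}=C|\vartheta-\beta|\Delta^{1/8},\qquad N^2\E(M')^2\le C\Delta^2\xi^{-6}\to0.
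\end{equation}

Fix $g\in C_c^\infty([0,T]\times\R)$. For small $\xi$, we have $\chi(\xi\,\cdot)g=g$. Also,
\[
\|V_\xi(\cdot;\mu^N_t)-V_\xi(\cdot;\mu^N_{t_k})\|_\infty\le C\xi^{-2}N^{-1/2}|X_t-X_{t_k}|,
\]
which for $t\in I_k$ is $O(\Delta^{1/4})$ in $L^2$ by Lemma~\ref{l:stab}(b). Lemma~\ref{l:meso} therefore gives
\begin{equation}\label{phi}
\limsup_N\sum_k\E\int_{I_k}\frac1N\bigl|(\sigma^2\varphi_k)(X_t)-g(t,X_t)\bigr|^2dt\le C\|V-g\|_\mu^2.
\end{equation}
Put $M_g=N^{-1/2}\sum_i\int_0^T(g/\sigma)(t,X^i_t)\,dB_t^i$. Its bracket $\langle M_g\rangle$ is bounded and tends to $\|g\|_\mu^2$ in probability. Hence $M_g$ converges in law to $\mathcal N(0,\|g\|_\mu^2)$. By \eqref{small} and \eqref{phi},
\begin{equation}\label{ZM}
\limsup_N\E(Z_N-M_g)^2\le C\|V-g\|_\mu^2.
\end{equation}
Letting $g\to V$ in $\|\cdot\|_\mu$ shows that $Z_N$ converges in law to $\mathcal N(0,I(\beta))$.

We next show that $D\to I(\beta)$. Since $\E|A_k(X_t)-A_k(X_{t_k})|\le C\Delta^{1/8}$ on $I_k$, we may drop the conditional expectations in $D$. By \eqref{st2},
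\[
\Bigl|A_k(x)-\frac1N\varphi_k(x)\cdot h^{\xi^3}(x)\Bigr|\le C\xi^{-2}\iint k_{\xi^3}\,d\mu^xd\mu^x\le C\xi\,\|\rho^x_{\xi^3/2}\|_2^2.
\]
As $N\xi^3\to\infty$, this error is negligible by \eqref{avg}, and Lemma~\ref{l:meso} applies at the scale $\xi^3$. Together with \eqref{phi}, it gives
\[
\limsup_N\E\bigl|D-\|g\|_\mu^2\bigr|\le C\|V-g\|_\mu\bigl(\|V-g\|_\mu+\|g\|_\mu\bigr).
\]
Thus $D\to I(\beta)$ in $L^1$. By \eqref{dec} and \eqref{small}, uniformly in $\vartheta\in\Theta$,
\[
G(\vartheta)=Z_N/N-(\vartheta-\beta)\bigl(I(\beta)+o_\Pp(1)\bigr).
\]
With probability tending to one, $G$ changes sign on $\Theta$. Then $\widehat\beta_{N,n}$ is a root, and \eqref{eff} follows.
\end{proof}

\subsection{Expansion of the likelihood}

\begin{proof}[Proof of \eqref{lan}]
Apply Theorem~\ref{t:ent} to the pair $(\beta+z/N,\beta)$ and to $g\in C_c^\infty$. On $\{s_t>\theta\Delta\}$, we have $N\eta_t\ge\sqrt{\theta N\Delta}\to\infty$, so Lemma~\ref{l:meso} applies. By \eqref{st3} and \eqref{layer}, the other times contribute at most $C_gz^2(\theta+o(1))$. Letting $\theta\to0$ gives
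\begin{equation}\label{equiv}
\limsup_N\KL\bigl(\Pp^n_{\beta+z/N}\,\|\,\Pp^n_{\beta,zg/N}\bigr)\le Cz^2\|V-g\|_\mu^2.
\end{equation}

On path space, the system with the added drift $zg/N$ has density $\Xi_g=\exp(zM_g-z^2\langle M_g\rangle/2)$ with respect to $\Pp_\beta$. Let $\Xi$ be the likelihood ratio in \eqref{lan}, and put $\Xi_*=\exp(zZ_N-z^2I(\beta)/2)$. Both are functions of the observations. By Pinsker's inequality and conditional Jensen, for every $K>0$,
\[
\E|\Xi-\Xi_*\wedge K|\le\sqrt{2\KL\bigl(\Pp^n_{\beta+z/N}\,\|\,\Pp^n_{\beta,zg/N}\bigr)}+\E|\Xi_g\wedge K-\Xi_*\wedge K|+1-\E(\Xi_g\wedge K).
\]
The map $y\mapsto e^y\wedge K$ is Lipschitz. Let $N\to\infty$ and then $g\to V$, using \eqref{ZM} and \eqref{equiv}. With $Z\sim\mathcal N(0,I(\beta))$, we find
\[
\limsup_N\E|\Xi-\Xi_*\wedge K|\le1-\E\bigl(e^{zZ-z^2I(\beta)/2}\wedge K\bigr).
\]
The right side tends to zero as $K\to\infty$. Since $\log\Xi_*$ is tight, $\log\Xi-\log\Xi_*\to0$ in probability.
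\end{proof}

\section{Minimax rates for Dyson Brownian motion}\label{s:rates}

In this section, $\sigma\equiv1$, $b\equiv0$ and $H\equiv\frac12$. The second moment satisfies the identity on which \cite{AMS} is based:
\begin{equation}\label{m2}
\frac{|X_t|^2}N=\frac{|x^N|^2}N+\Bigl(\frac1N+\frac{\beta(N-1)}{2N}\Bigr)t+\mathsf M_t,
\end{equation}
where $\mathsf M$ is a martingale with $\E\mathsf M_T^2\le CN^{-2}$. Let $m_i(x)=\sum_{j\ne i}k_\eta(x_{ij})$, a smoothed count of the neighbours of $x_i$ within distance $\eta$. We prove the following lemma in Section~\ref{s:gaps}.

\begin{lemma}[Microscopic gaps]\label{l:gaps}
Let $\kappa=N\eta\le1$ and $\Lambda=\Lambda_\beta(\kappa)$. Uniformly in $\beta\in\Theta$:
\begin{enumerate}[label=(\alph*)]
\item $\E\int_0^TQ_\eta(X_t)dt\le C\Lambda$. If $\beta\ge1$, then $\E\int_0^TR_\eta(X_t)dt\le C$.
\item If $\log(1/\kappa)=o(N)$, then $\Pp_\beta\bigl(\int_0^TU_\eta(X_t)dt\ge c\Lambda\bigr)\to1$.
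\item If $\beta\le2$, then $\E\int_0^T\sum_i(m_i+m_i^4)(X_t)\,dt\le CN\kappa^2\Lambda$.
\end{enumerate}
\end{lemma}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{t:rates}(ii)]
It suffices to prove
\begin{equation}\label{KLrate}
\KL(\Pp^n_\beta\,\|\,\Pp^n_{\beta+\delta})\le C_\beta\,\delta^2r_{N,n}(\beta)^2.
\end{equation}
Indeed, for $\delta=2d$ and small $c_\beta$, Pinsker's inequality then bounds the total variation distance by $1/3$. The two error probabilities must add up to at least $2/3$.

By Theorem~\ref{t:ent} with $g=0$ and by \eqref{st3}, the entropy is at most $C\delta^2N^2J$, where $J=\int_0^T(1+\E Q_{\eta_t}(X_t))dt$. Put $\zeta=N\Delta$. If $\zeta\ge2$, use \eqref{layer} with $\theta=\frac12$. At the other times $\eta_t\ge1/N$, so Lemma~\ref{l:static} and \eqref{avg} apply. Hence $J\le C$.

If $\beta>1$, then Lemma~\ref{l:gaps}(a), \eqref{st3} and Fatou's lemma give $\E\int_0^T|h(X_t)|^2dt\le C_\beta N$. The process $X$ solves the equation with parameter $\beta+\delta$ and control $-\delta\sqrt N\,h(X)$. Girsanov's theorem, with localization, bounds the entropy of the whole path by $C_\beta\delta^2N^2$.

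It remains to treat $\zeta<2$ and $\beta\le1$. Let $\bar S_k$ be the supremum of $S_t$ over $I_k\cap[\Delta/2,T]$. Then $\bar S_k^2\le2/t_{k+1}$. If $t_k\ge1/N$, also $\bar S_k^2\le N\int_{t_k-1/N}^{t_{k+1}}\bar Q$. By \eqref{avg},
\[
\Delta\sum_k\bar S_k^2\le C\log(4/\zeta),\qquad\Delta\sum_k\bar S_k^{1+\gamma}\le C_\gamma.
\]
For $\theta\in(0,1]$, Proposition~\ref{p:fixed} now gives
\begin{equation}\label{layer2}
\int_{\{t\ge\Delta/2,\ s_t\le\theta\Delta\}}\E Q_{\eta_t}(X_t)\,dt\le C_\gamma\Bigl(\theta\log\frac4\zeta+\theta^{(1+\gamma)/2}\zeta^{(\gamma-1)/2}\Bigr).
\end{equation}

For $\beta<1$, take $\gamma=\beta$ and $\theta=1$. On $[0,\Delta/2]$, $N\eta_t$ is comparable to $\sqrt\zeta$, and Lemma~\ref{l:gaps}(a) applies. Thus $J\le C_\beta\zeta^{(\beta-1)/2}$.

For $\beta=1$, take $\gamma=\frac12$ and $\theta=\zeta/2$, so that \eqref{layer2} is bounded. At all other times, $\zeta/2\le N\eta_t\le\sqrt2$. Since $U_\eta$ decreases in $\eta$, Lemma~\ref{l:gaps}(a) bounds its contribution by $C\log(4/\zeta)$. Bound $R_{\eta_t}$ by a constant times the sum of $R_\eta$ over $O(\log(4/\zeta))$ dyadic scales. Each scale contributes at most $C$, by the same lemma. Thus $J\le C\log(4/\zeta)$, which proves \eqref{KLrate}.
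\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{t:rates}(i)]
Drop $\mathsf M_T$ from \eqref{m2} at $t=T$, solve for $\beta$, and project onto $\Theta$. This gives an estimator $\widetilde\beta$ with $\E(\widetilde\beta-\beta)^2\le CN^{-2}$. Choose $K_1$ so that $|\widetilde\beta-\beta|\le K_1/N$ with probability at least $1-\alpha/4$.

For a constant $K\ge1$ to be chosen, put $\eta=K\sqrt{\Delta/N}$ and take $F_k=\cE_\eta$ in \eqref{G}. Let $\check\beta$ minimize $|G|$ over $\{\vartheta\in\Theta:|\vartheta-\widetilde\beta|\le K_1/N\}$. On the event above, $|\check\beta-\beta|\le2K_1/N$. This suffices when $N\eta>1$ or $\beta>2$, since then $r_{N,n}(\beta)\le C_KN$.

Assume therefore that $N\eta\le1$ and $\beta\le2$, and put $\Lambda=\Lambda_\beta(N\eta)$. Then $r_{N,n}(\beta)^2\le C_KN^2\Lambda$. The constants $c,C$ below do not depend on $K$, $K_1$ or $\alpha$.

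\smallskip\noindent\emph{Gradient of the drift.}
By \eqref{tau}, $|\nabla\tau_\eta|\le C\tau_\eta/\eta$ and $\tau_\eta\le\eta^{-2}\sum_{\rm cyc}k_\eta(d_2)k_\eta(d_3)$. Writing $k_{ij}=k_\eta(x_{ij})$, we obtain from \eqref{g4}
\[
|\partial_iL_\vartheta\cE_\eta|\le C(N\eta)^{-3}\Bigl(m_i+m_i^2+\sum_{j\ne i}k_{ij}m_j\Bigr).
\]
By Cauchy--Schwarz and $m_im_j^2\le m_i^3+m_j^3$, we have $\sum_i(\sum_{j\ne i}k_{ij}m_j)^2\le2\sum_im_i^4$. Together with Lemma~\ref{l:gaps}(c), this gives
\begin{equation}\label{Gamma}
|\nabla L_\vartheta\cE_\eta|^2\le C\Gamma,\qquad\Gamma:=(N\eta)^{-6}\sum_i(m_i+m_i^4),\qquad\E\int_0^T\Gamma(X_t)\,dt\le\frac{C\Lambda}{N^3\eta^4}.
\end{equation}
As $|k_\eta'|\le k_\eta/\eta$, we also have $\Gamma(y)\le C\Gamma(x)$ whenever $|y-x|\le\eta$.

\smallskip\noindent\emph{The noise.}
By \eqref{st3}, \eqref{Mprime}, \eqref{Gamma} and Lemma~\ref{l:gaps}(a),
\begin{equation}\label{noise}
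\E G(\beta)^2\le C\Lambda N^{-2}(1+K^{-4}).
\end{equation}

\smallskip\noindent\emph{The remainder.}
Let $\delta=\vartheta-\beta$ with $|\delta|\le2K_1/N$, and put $v=Y^\vartheta-X$. Lemma~\ref{l:stab}(a) gives $|v|^2\le CK_1^2\Delta/N$ pathwise. Thus $|v|\le\eta$ if $K\ge CK_1$. Also, Lemma~\ref{l:split}, the bound $2\delta v\cdot h^\eta\le|v|^2/\Delta+\delta^2\Delta|h^\eta|^2$ and \eqref{st3} give
\[
\sup_{I_k}|v|^2\le C\delta^2N^2\eta^2\int_{I_k}\bigl(1+Q_\eta(X_t)\bigr)dt.
\]
Hence $|\Err(\vartheta)|\le|\delta|D'$, where
\[
D'=CN\eta\sum_k\E_k\Bigl[\Bigl(\int_{I_k}(1+Q_\eta(X_t))\,dt\Bigr)^{1/2}\int_{I_k}\Gamma(X_t)^{1/2}dt\Bigr].
\]
By continuity, this holds simultaneously for all such $\vartheta$. Cauchy--Schwarz yields
\[
\E D'\le CN\eta\,\Lambda^{1/2}\Bigl(\frac{\Delta\Lambda}{N^3\eta^4}\Bigr)^{1/2}=\frac{C\Lambda}K.
\]

\smallskip\noindent\emph{The slope.}
Here $A_k=U_\eta+R_\eta/2\ge U_\eta$. For non-negative variables $y_k$, we have
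\[
\Pp\Bigl(\sum_ky_k\ge a,\ \sum_k\E_ky_k\le a'\Bigr)\le a'/a.
\]
To see this, keep the terms for which the predictable partial sum is at most $a'$, and apply Markov's inequality. Take $y_k=\int_{I_k}A_k(X_t)dt$. By Lemma~\ref{l:gaps}(b), $D\ge c\alpha\Lambda$ with probability at least $1-\alpha/4-o(1)$.

Now choose $K$ so large that $D'\le c\alpha\Lambda/2$ with probability at least $1-\alpha/4$. On the intersection of the three events, $|G(\check\beta)|\le|G(\beta)|$, and \eqref{dec} gives
\[
|\check\beta-\beta|\le\frac{4|G(\beta)|}{c\alpha\Lambda}.
\]
By \eqref{noise}, this is at most $C_\alpha/(N\sqrt\Lambda)$ outside an event of probability $\alpha/4$.
\end{proof}

\subsection{Proof of the lemma on microscopic gaps}\label{s:gaps}

\begin{proof}[Proof of Lemma~\ref{l:gaps}(a)]
Let $w(\kappa)=\E\int_0^TU_{\kappa/N}(X_t)dt$. By \eqref{g4} and \eqref{avg}, $w(1)\le C$ and
\[
-\kappa w'-(1-\beta)w+\frac\beta2\,\E\int_0^TR_{\kappa/N}(X_t)\,dt\le C.
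\]
Thus $-(\kappa^{1-\beta}w)'\le C\kappa^{-\beta}$, and $w(\kappa)\le C\kappa^{\beta-1}(1+\int_\kappa^1r^{-\beta}dr)\le C\Lambda$. Since $w'\le0$, the displayed inequality also bounds the integral of $R$ by $C+C(1-\beta)_+w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gaps}(b)]
Let $g_i=N(X^{i+1}-X^i)$. By \eqref{m2}, with probability tending to one, at least half of the particles lie in a fixed bounded interval at every $t\le T$. On this event, for a suitable constant $L\ge2$, at least $N/4$ of the $g_i$ are smaller than $L$ at every time.

Define $\phi$ by $\phi(0)=0$ and
\[
\phi'(r)=r^{-\beta}\int_0^{r\wedge L}u^\beta\Bigl(\frac1{u^2+\kappa^2}-\lambda\Bigr)du,
\]
where $\lambda$ makes the integral over $[0,L]$ vanish. Then $c\Lambda\le\lambda\le C\Lambda$. The bracket decreases in $u$, so $\phi'\ge0$. Also, $\phi'$ is Lipschitz and vanishes at $0$ and on $[L,\infty)$.

Every particle other than $i$ and $i+1$ contributes negatively to the drift of $g_i$. This drift is therefore at most $N\beta/g_i$, while $d\langle g_i\rangle=2N\,dt$. Apply the It\^o--Tanaka formula to $N^{-2}\sum_i\phi(g_i)$, and use $U_\eta\ge N^{-1}\sum_i(g_i^2+\kappa^2)^{-1}$. This gives
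\begin{equation}\label{low}
\int_0^TU_\eta(X_t)\,dt\ge\frac\lambda N\int_0^T\#\{i:g_i<L\}\,dt-\frac{\|\phi\|_\infty}N-|\mathsf M'|,
\end{equation}
where the martingale term satisfies $\E(\mathsf M')^2\le4N^{-3}\sum_i\E\int_0^T\phi'(g_i)^2dt$.

Put $\beta_*=\beta\wedge1$. Then $\phi'(r)\le C\Lambda(r\vee\kappa)^{-\beta_*}$. For $r\le\kappa$, this follows from $\phi'\le1/\kappa$. For $r>\kappa$, it is immediate if $\beta\le1$, and follows by substituting $u=rt$ if $\beta>1$. Hence $\|\phi\|_\infty\le C\Lambda\log(e/\kappa)$.

Summing over dyadic $s\in[\kappa,1]$, we also have $\phi'(r)^2\le C\Lambda^2\sum_ss^{2-2\beta_*}/(r^2+s^2)$. Since $s^{1-\beta_*}\Lambda_\beta(s)\le\log(e/s)$, part (a) gives $\E(\mathsf M')^2\le CN^{-2}\Lambda^2\log^2(e/\kappa)$. The last two terms in \eqref{low} are therefore $o_\Pp(\Lambda)$. On the event above, the first is at least $\lambda T/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gaps}(c)]
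Since $\sum_im_i=2N\kappa^2U_\eta$, part (a) leaves only the sum of $m_i^4$ over the indices with $m_i\ge5$. We use a truncation in the manner of De Giorgi.

Let $\rho_a=P_a*\mu_t^N$, and let primes on $\rho_a$ denote space derivatives. The Stieltjes transform $\int(u+ia-y)^{-1}\mu^N_t(dy)$ equals $\cH\rho_a-i\pi\rho_a$. It\^o's formula for this transform and the Cauchy--Riemann equations give
\[
d\rho_a=\Bigl(-\frac\beta2(\rho_a\cH\rho_a)'+\frac{2-\beta}{4N}\rho_a''\Bigr)dt+d\mathsf M_a(u),\qquad(\cH\rho_a)'=-\pi\partial_a\rho_a.
\]
Here $d\langle\mathsf M_a(u)\rangle\le N^{-2}a^{-3}\rho_a(u)\,dt$, because $|P_a'|\le P_a/a$ and $P_a\le1/(\pi a)$.

Put $\lambda=1/(\pi\kappa)$ and $\Phi(r)=(r-\lambda)_+^4$. Define $\Psi$ by $\Psi''(r)=r\Phi''(r)$ and $\Psi(0)=\Psi'(0)=0$, so that $\Psi(r)\ge c(r-\lambda)^5_+$. Apply It\^o's formula to $\int\Phi(\rho_a)du$. The term with $\rho_a''$ is non-positive, since $\beta\le2$. After two integrations by parts, the transport term equals $\frac{\beta\pi}2\partial_a\int\Psi(\rho_a)du$. With $\iint$ over $[0,T]\times\R$, we obtain
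\[
-\partial_a\E\iint\Psi(\rho_a)\le C\|\rho_a^{x^N}\|_4^4+\frac C{N^2a^3}\,\E\iint\rho_a(\rho_a-\lambda)_+^2.
\]
We integrate this over $a\in[\eta,\kappa]$, noting that $\rho_\kappa\le\lambda$.

For the initial term, (I2) and H\"older's inequality give $\|\rho_a^{x^N}\|_\infty\le Ca^{-1/3}$ when $a\ge1/N$, and so $\|\rho_a^{x^N}\|_4^4\le Ca^{-1/3}$. When $a<1/N$, the bound $P_a\le(Na)^{-1}P_{1/N}$ gives $\|\rho_a^{x^N}\|_4^4\le\|\rho_a^{x^N}\|_\infty^3\le CN(Na)^{-3}$. The initial term thus contributes at most $C\kappa^{-2}$.

By convexity, $\int\rho_a(\rho_a-\lambda)_+^2du$ is non-increasing in $a$. At $a=\eta$, each $p_i=N^{-1}P_\eta(\cdot-X^i_t)$ is at most $\lambda$. Hence, by \eqref{st1},
\[
\int\rho_\eta(\rho_\eta-\lambda)_+^2\,du\le\int\sum_ip_i\Bigl(\sum_{j\ne i}p_j\Bigr)^2du\le CQ_{2\eta}\le CQ_\eta.
\]
Part (a) now gives $\E\iint(\rho_\eta-\lambda)_+^5\le C\kappa^{-2}\Lambda$.

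Finally, $\rho_\eta(X^i_t)=\lambda(1+m_i)$ and $|\rho_\eta'|\le\rho_\eta/\eta$. If $m_i\ge5$, then $\rho_\eta\ge\lambda(1+m_i)/e\ge2\lambda$ on $[X^i_t-\eta,X^i_t+\eta]$, where $p_i$ has mass $1/(2N)$. Therefore
\[
\sum_{i:\,m_i\ge5}m_i^4\le CN\lambda^{-4}\int\rho_\eta^5\,\mathbf 1_{\{\rho_\eta\ge2\lambda\}}\,du\le CN\kappa^4\int(\rho_\eta-\lambda)_+^5\,du.
\]
Integrating in time and taking expectations proves (c).
\end{proof}

\end{document}
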